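# A Phase Transition in the Radius of the Relaxed Greedy Algorithm for High-Dimensional Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed greedy algorithm (RGA) minimizes the training error over a norm ball. Once the ball is large enough to contain interpolators, this minimization no longer determines the estimator. This paper finds the exact error of the estimator that RGA chooses. For sparse multivariate regression with Gaussian predictors and $p/n\to\infty$, the residual covariance and the estimation error along the path follow a deterministic matrix differential system. The final error vanishes up to a critical radius and is positive beyond it. For isotropic noise it equals the total noise variance times an explicit increasing function of the radius, which leaves zero quadratically. The same analysis gives the sharp threshold at which the just-in-time stopping criterion of Huang and Tsay prevents overfitting.

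**Keywords:** Frank–Wolfe algorithm, Implicit regularization, Benign overfitting, Early stopping, Multi-view regression

## 1 Introduction

The relaxed greedy algorithm, also known as the Frank–Wolfe algorithm, fits a multivariate regression by adding one rank-one matrix at a time. Such updates are cheap to compute and to transmit, which is useful when the predictors are stored on different machines. Huang and Tsay (2024) based their two-stage algorithm for this setting on two unusual choices. They take the radius $L_n$ of the constraint much larger than the norm of the true coefficients. They then halt the first stage "just in time," when an iteration reduces the training error by less than a fraction $t_n$. Their simulations use radii of $500$ and $10^5$, far above $\sqrt n$, and show that RGA with a large radius overfits if it is not halted.

How much does it overfit, and does the answer depend on the radius? One might expect an oversized radius to be irrelevant, because the constraint need not bind. Optimization theory cannot settle the matter, since every interpolator in the ball is a minimizer. The answer depends on the path of the algorithm.

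This paper computes the limit of that path. Let $\Sigma$ be the noise covariance and $p$ the number of predictors, and put
$$
\gamma_n=\sqrt{2\log(p/n)/n},\qquad L_n^*=\operatorname{tr}(\Sigma^{1/2})/\gamma_n,\qquad \ell=\lim L_n/L_n^* .
$$
If $\ell\le1$, RGA is consistent without any stopping rule. If $\ell>1$, it converges to an inconsistent interpolator strictly inside the ball, whose error nevertheless depends on $\ell$. For isotropic noise the squared error tends to $\Psi(\ell)\operatorname{tr}\Sigma$, where $\Psi$ increases from $0$ to $1$ and $\Psi(\ell)\sim(\ell-1)^2$ as $\ell\downarrow1$. For every $\ell>1$, the just-in-time criterion has the sharp threshold $t_n=\gamma_n^2\lambda_{\max}(\Sigma)/\operatorname{tr}\Sigma$.

The mechanism is as follows. The signal is fitted in a short initial phase. After that, almost every iteration selects a new irrelevant predictor, while the relaxation shrinks the coefficients of those selected earlier. The radius sets the balance between these two effects. The main difficulty is that one design matrix is reused adaptively for about $\gamma_n^{-2}$ iterations.

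We use the following notation. The Euclidean and Frobenius norms are $\|\cdot\|$, the operator norm is $\|\cdot\|_{op}$, and the nuclear norm is $\|\cdot\|_*$. For an array $B=(B_1,\dots,B_p)$, we write $\|B\|_1=\sum_j\|B_j\|_*$ and $XB=\sum_jX_jB_j$. A subscript $J$ restricts an array or design to the predictors in $J$, and $\sharp J$ is the size of $J$.

## 2 Model and relaxed greedy algorithm

This section describes the algorithm and the system that governs its limit, and then reviews earlier work.

### 2.1 Model, algorithm and stopping criterion

Consider
$$
Y=\sum_{j=1}^pX_jB_j^*+E,\qquad X_j\in\mathbb R^{n\times q},\quad B_j^*\in\mathbb R^{q\times d}. \tag{1}
$$
Start from $\hat B^{(0)}=0$ and write $R_k=Y-X\hat B^{(k)}$. At step $k$, let $j_k$ be the smallest index maximizing $\|X_j^\top R_{k-1}\|_{op}$. Let $(u_k,v_k)$ be a leading singular pair of $X_{j_k}^\top R_{k-1}$, chosen by a fixed measurable rule. Let $Q_k$ be the array whose only nonzero block is $u_kv_k^\top$, in position $j_k$. The update is
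$$
\hat B^{(k)}=(1-\lambda_k)\hat B^{(k-1)}+\lambda_kL_nQ_k, \tag{2}
$$
where $\lambda_k\in[0,1]$ minimizes $\|R_k\|$. This is the first-stage RGA of Huang and Tsay (2024). Without a cap on the number of iterations, their stopping time is
$$
\hat k=\inf\{k\ge1:\|R_k\|^2\ge(1-t_n)\|R_{k-1}\|^2\}. \tag{3}
$$

### 2.2 A limiting system

Fix $\ell\in(1,\infty]$ and put $\kappa=1/(\ell\operatorname{tr}\Sigma^{1/2})$. For $d\times d$ matrices $S=S^\top$ and $A$, define
$$
\rho=\lambda_{\max}(S)^{1/2},\qquad h=\rho-\kappa\operatorname{tr}(A-S).
$$
The limiting system, in the time $\tau=\gamma_n^2k$, is
$$
\begin{aligned}
S'&=-h(2\rho-h)\Pi+\kappa h(A+A^\top-2S), & S(0)&=\Sigma,\\
A'&=-(h/\rho)A\Pi+\kappa h(\Sigma-A), & A(0)&=\Sigma .
\end{aligned}\tag{4}
$$
A solution is a locally Lipschitz pair $(S,A)$ with $\rho>0$, together with a measurable $\Pi\succeq0$ such that $\operatorname{tr}\Pi=1$ and $S\Pi=\rho^2\Pi$. Here $S$ and $A$ are the limits of $R_k^\top R_k/n$ and $E^\top R_k/n$, and $\Pi$ is the local average of $v_kv_k^\top$.

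**Lemma 1.** *System (4) has exactly one solution on $[0,\infty)$. It satisfies $(1-1/\ell)\rho\le h\le\rho$ and $(\operatorname{tr}S)'=-h^2$.*

In particular, $S$ and $h$ decay exponentially. The limiting estimation error will be
$$
N(\tau)=\int_0^\tau h(x)^2\exp\Big(-2\kappa\int_x^\tau h\Big)\,dx,\qquad 0\le\tau\le\infty. \tag{5}
$$
It is positive for $0<\tau\le\infty$. Also $N(\infty)\le\operatorname{tr}\Sigma$, with equality only when $\ell=\infty$.

### 2.3 Related results

The usual analyses of RGA bound its optimization error, or its risk after a suitable number of steps (Frank and Wolfe, 1956; Barron et al., 2008; Jaggi, 2013). Linear convergence to an interior optimum goes back to Guélat and Marcotte (1986). These results do not identify which minimizer is reached.

The closest statistical result is that of Wang et al. (2022). For $q=d=1$, they show that the interpolator of minimum $\ell_1$ norm has error asymptotic to $\sigma^2/\log(p/n)$. This corresponds to the critical point $\ell=1$. Su et al. (2026) study boosting through the same interpolator. Koehler et al. (2021) bound the error of all interpolators in a ball from above. The lower bounds of Muthukumar et al. (2020) and Chatterji and Long (2022) for sparse interpolators tend to zero in our regime. None of these determines the error for $\ell>1$.

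It is known that a greedily selected Gaussian column behaves like a multiple of the residual plus fresh noise. Venkataramanan et al. (2014) use this with an independent dictionary at each step. The preprint *Small Steps or Many Trees?* (2026) uses it for a fixed number of matching pursuit steps. We need such a statement for one dictionary along the whole path, with relaxation and a matrix response.

## 3 Estimation error of RGA

### 3.1 Assumptions

**(C1)** The dimensions $q$ and $d$ are fixed, $p/n\to\infty$, and $\log p=o(n)$.

**(C2)** The entries of $X_1,\dots,X_p$ are independent standard Gaussian variables. The noise $E$ is independent of them, and $E^\top E/n\to\Sigma\succ0$ in probability.

**(C3)** The coefficients are deterministic, $\|B^*\|=O(1)$, and $J^*=\{j:B_j^*\ne0\}$ has size $s_n=o(\gamma_n^{-2})$.

**(C4)** $L_n/L_n^*\to\ell\in(0,\infty]$.

Condition (C1) allows $p/n$ to diverge arbitrarily slowly. Condition (C2) allows heavy-tailed and dependent errors. Its Gaussian design is more restrictive than the designs of Huang and Tsay (2024), and is what permits exact constants.

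### 3.2 Main results

Proofs are given in Appendix A. The first result identifies the critical radius and treats radii up to it.

**Theorem 2.** *Under (C1)–(C3), $\min\{\|B\|_1:XB=Y\}=(1+o_p(1))L_n^*$. If (C4) also holds with $\ell\le1$, then $\limsup_{k\to\infty}\|\hat B^{(k)}-B^*\|=o_p(1)$.*

Our main result describes the path above the critical radius.

**Theorem 3.** *Assume (C1)–(C4) with $\ell>1$. For every $\tau_0>0$,*
$$
\sup_{k\ge\tau_0\gamma_n^{-2}}\Big\{\big\|R_k^\top R_k/n-S(\gamma_n^2k)\big\|+\big|\,\|\hat B^{(k)}-B^*\|^2-N(\gamma_n^2k)\big|\Big\}=o_p(1).
$$
*With probability tending to one, the iterates converge to an interpolator $\hat B^{(\infty)}$. In probability,*
$$
\|\hat B^{(\infty)}-B^*\|^2\to N(\infty)>0,\qquad \frac{\|\hat B^{(\infty)}\|_1}{L_n}\to1-\exp\Big(-\kappa\int_0^\infty h\Big)<1 .
$$

Under (C2), the squared estimation error is also the excess prediction risk. For isotropic noise it follows a single curve, whatever $q$ and $d$ are.

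**Corollary 4.** *Suppose $\Sigma=\sigma^2I$. Let $\alpha$ solve*
$$
x(\ell+x-\alpha)\,\alpha'(x)=\alpha^2+(\ell+x)\alpha-2,\qquad\alpha(1)=1, \tag{6}
$$
*on $(0,1]$. Then $N(\infty)=d\sigma^2\Psi(\ell)$, where*
$$
\Psi(\ell)=\int_0^12x\exp\Big(-4\int_0^x\frac{dy}{\ell+y-\alpha(y)}\Big)dx. \tag{7}
$$
*The function $\Psi$ is continuous and strictly increasing on $(1,\infty)$. Moreover, $\Psi(\ell)\sim(\ell-1)^2$ as $\ell\downarrow1$, and $\Psi(\ell)=1-8/(3\ell)+O(\ell^{-2})$ as $\ell\to\infty$.*

Thus the radius continues to regularize after the constraint has become slack.

We next turn to the stopping criterion. Put $\varphi(\tau)=h(\tau)^2/\operatorname{tr}S(\tau)$ and $\vartheta^*=\varphi(0)=\lambda_{\max}(\Sigma)/\operatorname{tr}\Sigma$.

**Theorem 5.** *Assume (C1)–(C4) with $\ell>1$, and let $t_n/\gamma_n^2\to\vartheta\in[0,\infty)$.*

*(i) If $\vartheta>\vartheta^*$, then $\hat k=o_p(\gamma_n^{-2})$ and $\|\hat B^{(\hat k)}-B^*\|=o_p(1)$.*

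*(ii) If $\vartheta<\vartheta^*$, the error exceeds a positive constant with probability tending to one. If, in addition, $\inf\{\tau:\varphi(\tau)\le\vartheta\}$ and $\inf\{\tau:\varphi(\tau)<\vartheta\}$ have a common value $\tau_\vartheta\le\infty$, then $\gamma_n^2\hat k\to\tau_\vartheta$ and $\|\hat B^{(\hat k)}-B^*\|^2\to N(\tau_\vartheta)$ in probability.*

The two infima agree for all but countably many $\vartheta$.

**Example 1 (Sparse linear regression).** Let $q=d=1$ and $p=n^a$ with $a>1$. The critical radius is $\sigma\{n/(2(a-1)\log n)\}^{1/2}$. The critical threshold is $2(a-1)\log n/n$, which is smaller than the familiar $2\log p/n$ by the factor $(a-1)/a$.

**Example 2 (Correlated responses and a very large radius).** Let $\ell=\infty$, and let $\sigma_i^2$ be the eigenvalues of $\Sigma$. Then (4) gives $S'=-\rho^2\Pi$, so only the largest eigenvalues of $S$ decrease. Its eigenvalues are therefore $\min(\sigma_i^2,\rho^2)$. For $1/d<\vartheta<\vartheta^*$, the error at the stopping time tends to
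$$
\sum_i(\sigma_i^2-w)_+,\qquad\text{where $w>0$ solves } w=\vartheta\sum_i\min(\sigma_i^2,w).
$$

## 4 Conclusion

We determined the limiting error of RGA as a function of its radius and stopping threshold. Overfitting is harmless up to $L_n^*$. Beyond that radius, the just-in-time criterion prevents it down to a sharp threshold that does not depend on the radius.

The results concern the first stage of Huang and Tsay's algorithm, and they give limits without rates. Correlated designs and growing $q$ or $d$ remain open.

## Appendix A. Proofs

Divide $X$, $Y$ and $E$ by $\sqrt n$, which does not change the iterates. Rotate the responses so that $\Sigma=\operatorname{diag}(\sigma_i^2)$, and drop the subscript $n$ where convenient.

Let $J_k=J^*\cup\{j_1,\dots,j_k\}$, and let $V_k$ be the span of the columns of $E$ and $X_{J_k}$. A set of steps or predictors is *negligible* if it has $o(\gamma^{-2})$ elements. Put $\Delta_m^2=m\log(ep/m)/n$, so that $\Delta_m^2\to\delta/2$ when $\gamma^2m\to\delta<\infty$. By (C3), $\gamma\|B^*\|_1\to0$.

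The next two lemmas are proved in Appendix B.

**Lemma 6.** *There are $C<\infty$ and $\epsilon_n\to0$ such that the following hold with probability tending to one.*

*(i) $\max_j\|X_j^\top z\|\ge(1-\epsilon_n)\gamma\|z\|$ for all $z\in\mathbb R^n$.*

*(ii) $\|X_J^\top X_J-I\|_{op}+\|X_J^\top E\|\le C(\Delta_m+\Delta_m^2)$ whenever $\sharp J\le m\le p$.*

*(iii) $\|\Theta\|\le C(\|X\Theta\|+\gamma\|\Theta\|_1)$ for all arrays $\Theta$.*

*(iv) For every $k\le n/\sqrt{\log(p/n)}$ and every orthogonal projection $P$ of rank at most $d+1$ with range in $V_k$,*
$$
\sum_{j\notin J_k}\big(\|PX_j\|-(1+\epsilon_n)\gamma\big)_+^2\le\epsilon_n .
$$

**Lemma 7.** *A solution of (4) on $[0,T]$ is unique, is diagonal, and satisfies the relations in Lemma 1. Suppose $\operatorname{tr}S(T)\ge r^2>0$. Let $\tau_0\le T$, and let $u,v$ be unit vectors with $S(\tau_0)v=\rho(\tau_0)^2v$. Then the solution of*
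$$
W'=h\Big\{\kappa\frac{uv^\top A(\tau_0)}{\rho(\tau_0)}-W\Big(\frac\Pi\rho+\kappa I\Big)\Big\},\qquad W(\tau_0)=(\rho-h)(\tau_0)\,uv^\top, \tag{8}
$$
*satisfies $\|W(T)\|\le\rho(T)-\eta$, where $\eta>0$ depends only on $r$, $\ell$ and $\Sigma$.*

**Proof of Theorem 2.** All limits here are in probability. By Lemma 6(i) and duality, every $G\in\mathbb R^{n\times d}$ equals $X\Theta$ for some $\Theta$ with $\gamma\|\Theta\|_1\le(1+o(1))\|G\|_*$. Taking $G=E$ gives the upper bound on the minimum norm.

Let $P$ project onto the column space of $E$. Fix $\epsilon\in(0,1)$ and put $J=\{j:\|PX_j\|\ge(1-\epsilon)\gamma\}$. If $\|XD\|$ and $\gamma\|D\|_1$ are bounded, then so is $\|D\|$, by Lemma 6(iii). Part (ii) for $J^*$, part (iv) with $k=0$, and the Cauchy–Schwarz inequality then give
$$
\|PXD\|_*\le\sum_j\|PX_j\|\,\|D_j\|_*\le\gamma\|D\|_1-\epsilon\gamma\|D_{J^c}\|_1+o(1). \tag{9}
$$
When $XD=E$, this gives the lower bound on the minimum norm.

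Now let $\ell\le1$ and $\nu=\ell\operatorname{tr}\Sigma^{1/2}$. Let $f(x)$ be the squared distance from $\Sigma^{1/2}$ to the nuclear-norm ball of radius $x$. It is continuous, nonincreasing, and strictly decreasing on $[0,\nu]$. Every limit point $B^*+D$ of the iterates minimizes the training error over the ball (Jaggi, 2013, Theorem 1). By the first paragraph and (9),
$$
f(\nu)+o(1)\ge\|E-XD\|^2\ge f\big(\nu-\epsilon\gamma\|D_{J^c}\|_1\big)+\|(I-P)XD\|^2-o(1).
$$
Hence $\gamma\|D_{J^c}\|_1\to0$ and $\|(I-P)XD\|\to0$, uniformly over the limit points.

The chi-square tail and Markov's inequality give $\sharp J\le n(p/n)^{2\epsilon}$ with probability tending to one. Given $E$ and $PX$, the design $(I-P)X$ is Gaussian on a space of dimension $n-d$. Put $m_1=\lceil c/(\epsilon\gamma^2)\rceil$ and $m_2=\lceil c/\gamma^2\rceil$. For large $n$, at most $e^{2cn}$ supports have at most $m_1$ elements in $J$ and $m_2$ in $J^c$, and each involves $o(n)$ columns.

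For a small absolute constant $c$, a union bound shows that $(I-P)X$ has singular values in $[1/2,2]$ on all these supports. Inequality (19) of Appendix B gives $\|D\|\le C\sqrt\epsilon+o(1)$. Let $\epsilon\downarrow0$. ∎

From now on $\ell>1$. It suffices to argue deterministically along any sequence of data sets satisfying Lemma 6 and $E^\top E\to\Sigma$, passing to subsequences when needed.

### A.1 Elementary estimates

Write
$$
G_k=X\hat B^{(k)},\quad D_k=\hat B^{(k)}-B^*,\quad c_k=\lambda_kL,\quad M_k=\|X_{j_k}^\top R_{k-1}\|_{op}.
$$
Put $S_k=R_k^\top R_k$ and $A_k=E^\top R_k$, and define $\rho_k,h_k$ from them as in Section 2.2. Then
$$
R_k=E-XD_k=R_{k-1}-c_kXQ_k+\lambda_kG_{k-1}.
$$
Uniformly in $k$, the matrices $R_k$ and $G_k$ are bounded and $\|XQ_k\|=1+o(1)$. Since $L\to\infty$ and $\|\hat B^{(k-1)}\|_1\le L$, the line search is not truncated, and
$$
c_k=\frac{M_k-\langle R_{k-1},G_{k-1}\rangle/L}{\|XQ_k-G_{k-1}/L\|^2}.
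$$
Here $\langle R_{k-1},G_{k-1}\rangle=\operatorname{tr}(A_{k-1}-S_{k-1})+O(M_k\|B^*\|_1)$, and $|\operatorname{tr}A_{k-1}|\le\|E\|_*\rho_{k-1}$. With Lemma 6(i) and $\ell>1$, we obtain, uniformly in $k$,
$$
\begin{gathered}
M_k\ge(1-\epsilon_n)\gamma\rho_{k-1},\qquad c_k=M_k-\gamma(\rho_{k-1}-h_{k-1})+o(M_k),\\
M_k/C\le c_k\le CM_k,\qquad \|R_{k-1}\|^2-\|R_k\|^2=(1+o(1))c_k^2 .
\end{gathered}\tag{10}
$$
Thus $R_k\to0$ geometrically, and $\gamma c_k\le C(\|R_{k-1}\|-\|R_k\|)$. Since $\|D_k-D_{k-1}\|_1\le2c_k$, Lemma 6(iii) gives
$$
\sup_{i\ge k}\big(\|D_i-D_k\|+\gamma\|D_i-D_k\|_1\big)\le C\|R_k\|. \tag{11}
$$
So the iterates converge to an interpolator, and $\|D_k\|+\gamma\|D_k\|_1=O(1)$.

For $k=o(\gamma^{-2})$, Lemma 6(ii) gives $\|R_k\|^2\ge\|E\|^2-o(1)$ and
$$
\|D_k\|^2-o(1)\le-\langle R_k,XD_k\rangle\le CM_{k+1}\sqrt{k+s}. \tag{12}
$$
Choose $m=o(\gamma^{-2})$ with $m/(s+1)\to\infty$. The sum $\sum_kM_k^2$ is bounded, while $\sum_{k<m}(k+s+1)^{-1}\to\infty$. Hence the right side of (12) tends to zero at some $k_0<m$. At this step $D_{k_0}\to0$ and $S_{k_0},A_{k_0}\to\Sigma$.

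Fix a small $r>0$ and let $K=\min\{k:\|R_k\|<r\}$. Below, constants may depend on $r$, but not on the small parameters $\delta$ and $\epsilon$. Define the *energy* of a set of steps by $\mathcal E(\mathcal K)=\sum_{k\in\mathcal K}c_k^2$. For $k\le K$ we have $c_k\ge\gamma/C$, so
$$
\gamma^2\sharp\mathcal K+\sum_{k\in\mathcal K}(\gamma c_k+\lambda_k)\le C\mathcal E(\mathcal K)\le C\qquad(\mathcal K\subset(0,K]).
$$
In particular, $K=O(\gamma^{-2})$, and $H=X_{J_K}^\top X_{J_K}-I$ has bounded operator norm. For $j\in J_K$, set
$$
Z_j(k)=X_j^\top R_k+(D_k)_j=X_j^\top E-(HD_k)_j .
$$
A *window* is an interval of at most $3\delta\gamma^{-2}$ steps. We always let $n\to\infty$ before $\delta\to0$.

**Lemma 8.** *For $I=(a,b]\subset(0,K]$,*
$$
\|R_b-R_a\|^2+\Big\|\sum_{k\in I}c_kQ_k\Big\|^2\le C\mathcal E(I). \tag{13}
$$
*If $I$ is a window and the steps in $\mathcal K\subset I$ select distinct predictors, then*
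$$
\sum_{k\in\mathcal K}\|Z_{j_k}(k-1)-Z_{j_k}(a)\|^2\le C\delta\,\mathcal E(I). \tag{14}
$$

**Proof.** Following an idea of Jones (1987), let $i\in I$ minimize $M_i$. For $a\le k\le b$,
$$
\|R_k-R_{i-1}\|^2\le\big|\|R_k\|^2-\|R_{i-1}\|^2\big|+4M_i\sum_{l\in I}c_l\le C\mathcal E(I).
$$
Also $X\sum_Ic_kQ_k=R_a-R_b+\sum_I\lambda_kG_{k-1}$. Lemma 6(iii) now gives (13).

For (14), write
$$
Z(k-1)-Z(a)=\sum_{a<i<k}\lambda_iH\hat B^{(i-1)}-H\sum_{a<i<k}c_iQ_i .
$$
By Minkowski's inequality, the first term contributes at most $C\sum_I\lambda_i\le C\sqrt{\delta\mathcal E(I)}$ to the $\ell_2(\mathcal K)$ norm.

For the second term we use the Rademacher–Menshov decomposition. Split $I$ dyadically. The steps preceding $k$ form a disjoint union of left siblings of dyadic blocks containing $k$, with at most one at each level. For siblings $I',I''$ of length $2^l$, Lemma 6(ii) and (13) give
$$
\sum_{k\in\mathcal K\cap I''}\Big\|\Big(H\sum_{i\in I'}c_iQ_i\Big)_{j_k}\Big\|^2\le C\Delta_{2^{l+1}}^2\mathcal E(I').
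$$
Sum over the siblings, and then apply Minkowski's inequality over the levels. The claim follows because $\sum_{2^l\le\sharp I}\Delta_{2^{l+1}}\le C\sqrt\delta$. ∎

### A.2 Newly selected predictors

Call a step $k\in(k_0,K]$ *fresh* if $j_k\notin J_{k-1}$, and a *repeat* otherwise. Let $\mathcal F$ be the set of fresh steps. Put $\xi_k=R_{k-1}v_k/\rho_{k-1}$ and $\Xi_k=\gamma\xi_ku_k^\top$. Note that $\|\xi_k\|\le1$.

**Lemma 9.** *We have*
$$
\sum_{k\in\mathcal F}\Big\{(M_k-\gamma\rho_{k-1})^2+\gamma^2(1-\|\xi_k\|)^2+\|(X_{j_k}-\Xi_k)^\top R_{k-1}\|^2\Big\}=o(1).
$$
*Moreover, uniformly over $b\in[k_0,K]$ and unit vectors $z\in V_b$,*
$$
\sum_{k\in\mathcal F,\ k>b}\|(X_{j_k}-\Xi_k)^\top z\|^2=o(1).
$$

**Proof.** Partition $(b,K]$ into $O(1/\delta)$ windows. For a fresh step $k$ in the window starting at $a$, let $U_k$ be the projection of $X_{j_k}$ onto the span of $z$ and the columns of $R_a$. This span lies in $V_a$. Put
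$$
e_k=\|X_{j_k}^\top(R_{k-1}-R_a)\|+\gamma\|R_{k-1}-R_a\|+(\|U_k\|-\gamma)_++\epsilon_n\gamma .
$$
Before step $k$, block $j_k$ of $D$ is zero. Lemmas 8 and 6(iv) therefore give $\sum e_k^2\le C\delta+o(1)$. By (10),
$$
\gamma-e_k\le M_k/\rho_{k-1}=\langle U_k,\xi_ku_k^\top\rangle+O(e_k)\le\gamma\|\xi_k\|+Ce_k .
$$
It follows that $|M_k-\gamma\rho_{k-1}|+\gamma(1-\|\xi_k\|)\le Ce_k$. Expanding the square also gives
$$
\|U_k-\Xi_k\|^2\le(\gamma+e_k)^2-2\gamma(\gamma-Ce_k)+\gamma^2\le C(\gamma e_k+e_k^2).
$$
These bounds sum to at most $C\sqrt\delta+o(1)$. Finally, $X_{j_k}^\top z=U_k^\top z$ and $X_{j_k}^\top R_a=U_k^\top R_a$. Let $\delta\to0$, taking $b=k_0$ for the first assertion. ∎

By Markov's inequality, we may delete from $\mathcal F$ a negligible set, of energy $o(1)$, so that the remaining steps satisfy uniformly
$$
\begin{aligned}
c_k&=\gamma(h_{k-1}+o(1)),& X_{j_k}^\top R_{k-1}&=\gamma(\rho_{k-1}u_kv_k^\top+o(1)),\\
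S_{k-1}v_k&=\rho_{k-1}^2v_k+o(1),& X_{j_k}^\top E&=\gamma(u_kv_k^\top A_{k-1}^\top/\rho_{k-1}+o(1)).
\end{aligned}\tag{15}
$$
We call these steps *regular* and denote their set by $\mathcal R$.

The next lemma tracks the correlation of a predictor with the residual after it has been selected. It makes no assumption on the number of repeats.

**Lemma 10.** *There are matrices $W_j(k)$ and a set of* typical *predictors, with negligible complement in $J_K$, such that the following hold.*

*(i) If the steps in $\mathcal K\subset(k_0,K]$ select distinct predictors, then $\sum_{k\in\mathcal K}\|\gamma W_{j_k}(k-1)-X_{j_k}^\top R_{k-1}\|^2=o(1)$.*

*(ii) If $J\subset J_K$ is negligible, then $\max_{k\le K}\|Z_J(k)\|=o(1)$.*

*(iii) A typical predictor $j$ is first selected at a regular step $i$. For $k\ge i$, until $j$ is selected again, $W_j(k)$ is bounded and satisfies uniformly*
$$
\begin{aligned}
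W_j(k)={}&(\rho_{i-1}-h_{i-1})u_iv_i^\top+O\big(\mathcal E((i,k]\setminus\mathcal R)\big)+o(1)\\
&+\gamma^2\sum_{l\in\mathcal R\cap(i,k]}h_{l-1}\Big\{\kappa\frac{u_iv_i^\top A_{i-1}^\top}{\rho_{i-1}}-W_j(l-1)\Big(\frac{v_lv_l^\top}{\rho_{l-1}}+\kappa I\Big)\Big\}.
\end{aligned}
$$
*In the same range, $\|W_j(k)-W_j(k-1)\|\le Cc_k^2$ for $k>i$.*

**Proof.** Define a symmetric block matrix $\tilde H$ by $\tilde H_{j_ij_k}=X_{j_i}^\top\Xi_k$ for regular steps $i<k$. All blocks not determined in this way are zero. For regular $k$, the greedy choice gives
$$
\|X_j^\top\Xi_k\|\le\gamma M_k/\rho_{k-1}\le2\gamma^2\qquad\text{for every }j .
$$

We claim that $\|H-\tilde H\|_{op}=o(1)$. Partition $(k_0,K]$ into $O(1/\delta)$ windows. Group the predictors by the window of their fresh step, with $J_{k_0}$ as an initial group. Within a group, both matrices have norm $O(\sqrt\delta)$. Between an earlier and a later group, Lemma 9 replaces each later $X_{j_k}$ by $\Xi_k$ at a total cost $o(1)$. Deleting the negligibly many irregular columns costs $o(1)$, since $\|\Xi_k\|\le\gamma$. Deleting the negligibly many rows without a regular step then costs $o(1)$, since the blocks are $O(\gamma^2)$. Letting $\delta\to0$ proves the claim.

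Define $\tilde Z_j(k)=X_j^\top E-(\tilde HD_k)_j$ and $\gamma W_j(k)=\tilde Z_j(k)-(D_k)_j$. Then
$$
\max_{k\le K}\sum_{j\in J_K}\|\gamma W_j(k)-X_j^\top R_k\|^2=\max_{k\le K}\|\tilde Z(k)-Z(k)\|^2=o(1). \tag{16}
$$
Within a window, each $\tilde Z_j$ moves by at most $C\gamma^2\sum c_k\le C\gamma\sqrt\delta$. Comparing with the start of the window and using (14) and (16) proves (i). Part (ii) follows from (16), Lemma 6(ii), and $\|(\tilde HD_k)_j\|=O(\gamma)$.

Since $\tilde HB^*=0$, every $j\in J_K\setminus J^*$ obeys
$$
\gamma W_j(k)=(1-\lambda_k)\gamma W_j(k-1)+\lambda_kX_j^\top E-c_k\big((I+\tilde H)Q_k\big)_j. \tag{17}
$$
Let $j=j_i$ with $i$ regular. Outside a negligible set of such predictors, we have uniformly
$$
W_j(i-1)=\rho_{i-1}u_iv_i^\top+o(1),\qquad\sum_{l\le K}c_l\|\gamma W_j(l-1)-X_j^\top R_{l-1}\|=o(1).
$$
The first relation follows from (i) and (15). The second follows from (16), $\gamma\sum c_l\le C$, and the inequalities of Minkowski and Markov. These are the typical predictors.

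For them, (15) and (17) give the value of $W_j(i)$, the boundedness, and the bound on the increments. For regular $l>i$,
$$
(\tilde HQ_l)_j=\gamma X_j^\top R_{l-1}v_lv_l^\top/\rho_{l-1},\qquad\lambda_l=\gamma^2(\kappa h_{l-1}+o(1)).
$$
Summing (17) and replacing $X_j^\top R_{l-1}$ by $\gamma W_j(l-1)$ proves (iii). ∎

### A.3 Repeated selections

We first choose convenient windows. Cut $(k_0,K]$ into blocks of $\lceil\delta\gamma^{-2}\rceil$ steps. Each complete block contains a step $a+1$ with $M_{a+1}\le C\gamma/\sqrt\delta$. Choose one such $a$ per block, and call these points and $k_0$ *anchors*. They divide $(k_0,K]$ into $O(1/\delta)$ windows. At every anchor,
$$
\|X_J^\top R_a\|=o(1)\qquad\text{for negligible }J. \tag{18}
$$
For $a=k_0$ this follows from $D_{k_0}\to0$ and Lemma 6(ii). Otherwise it follows from the bound on $M_{a+1}$.

**Lemma 11.** *Let $\mathcal B\subset J_K$ consist of the predictors that are atypical or are selected more than once by step $K$. Then $\mathcal B$ is negligible, and the steps in $(k_0,K]$ that select from it have energy $o(1)$. If $\gamma^2K\to T$, then $(S_k,A_k)$, for $k_0\le k\le K$, converges uniformly in the time $\gamma^2k$ to a solution of (4) on $[0,T]$.*

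**Proof.** Call a sequence $k_1\in[k_0,K]$ *clean* if the repeats in $(k_0,k_1]$ have energy $o(1)$. Clearly $k_0$ is clean.

*Step 1: the limit up to a clean step.* Let $k_1$ be clean, with $\gamma^2k_1\to T_1$. Since $R_{k-1}^\top XQ_k=M_kv_kv_k^\top$,
$$
\begin{aligned}
S_k-S_{k-1}&=-(2c_kM_k-c_k^2)v_kv_k^\top+\lambda_k(R_{k-1}^\top G_{k-1}+G_{k-1}^\top R_{k-1})+o(c_k^2),\\
A_k-A_{k-1}&=-c_kE^\top XQ_k+\lambda_kE^\top G_{k-1}.
\end{aligned}
$$
Substitute $G_{k-1}=XB^*+E-R_{k-1}$. We have $E^\top XB^*=o(1)$, and at a regular step $\|R_{k-1}^\top XB^*\|\le M_k\|B^*\|_1=o(1)$. By (15), the increments at a regular step are $\gamma^2$ times the right sides of (4), with $\Pi=v_kv_k^\top$, up to $o(\gamma^2)$.

The other steps have energy $o(1)$, so they are negligible and change $S$ by $o(1)$ in total. Their contribution to $A_k$ is $-E^\top X\Theta+o(1)$, where $\Theta$ is the sum of their $c_iQ_i$ up to step $k$. This array has negligible support. It is bounded by (13), because the regular steps have mutually orthogonal $Q_i$. Hence $E^\top X\Theta=o(1)$.

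By the Arzelà–Ascoli theorem and weak compactness, along a subsequence $(S_k,A_k)$ converges uniformly and $v_kv_k^\top$ converges weakly to some $\Pi$. By (15), $S\Pi=\rho^2\Pi$. The limit is therefore the unique solution of (4) on $[0,T_1]$.

Now take any sequence of typical predictors selected exactly once by step $k_1$. By Lemma 10(iii), each subsequential limit of their $W_j$ solves (8). Lemma 7 gives $\|W_j(k_1)\|\le\rho_{k_1}-\eta+o(1)$, uniformly over such predictors.

*Step 2: few predictors are selected again soon.* Let $k_2$ be the first $k>k_1$ with $\mathcal E((k_1,k])\ge\epsilon$, or $K$ if that is smaller. By (13), $\rho_k$ and $h_k$ vary by $O(\sqrt\epsilon)$ on $[k_1,k_2)$.

Suppose a typical $j$ is selected for the second time at $k\in(k_1,k_2]$. If its first selection was by step $k_1$, then Step 1 and Lemma 10(iii) give
$$
\|W_j(k-1)\|\le\rho_{k_1}-\eta+C\epsilon+o(1).
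$$
Otherwise, Lemma 10(iii) and the relation $0\le\rho-h\le\rho/\ell$ give
$$
\|W_j(k-1)\|\le\rho_{k_1}/\ell+C\sqrt\epsilon+o(1).
$$
On the other hand, $\|X_j^\top R_{k-1}\|\ge M_k\ge\gamma(\rho_{k_1}-C\sqrt\epsilon-o(1))$.

Fix $\epsilon$ small enough, independently of $k_1$. Each such second selection then contributes at least $\gamma^2/C$ to the sum in Lemma 10(i), so there are negligibly many. Since $k_1$ is clean, the set $J$ of predictors that are atypical or selected more than once by step $k_2$ is negligible.

*Step 3: little energy is spent on $J$.* On $(k_0,k_2]$ we have $h_{k-1}\le\rho_{k-1}+C\sqrt\epsilon+o(1)$. For small $\epsilon$, (10) gives $c_k\le3M_k/2$, and so $2c_kM_k-c_k^2\ge c_k^2/3$.

Let $I$ be a window starting at an anchor $a$, truncated at $k_2$, and put $\Theta=\sum_Ic_kQ_k$. Expanding $M_k=\langle XQ_k,R_{k-1}\rangle$ from time $a$ gives
$$
\sum_I\big(2c_kM_k-c_k^2\|XQ_k\|^2\big)=2\langle R_a,X\Theta\rangle-\|X\Theta\|^2+2\sum_{i\in I}\lambda_i\Big\langle G_{i-1},\sum_{k\in I,\,k>i}c_kXQ_k\Big\rangle .
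$$
By (13) and Lemma 6(ii), this implies
$$
\sum_I(2c_kM_k-c_k^2)=\sum_j\big\{2\langle X_j^\top R_a,\Theta_j\rangle-\|\Theta_j\|^2\big\}+O(\sqrt\delta\,\mathcal E(I)).
$$
A predictor outside $J$ is selected at most once, at a fresh step. By (14), the terms belonging to these predictors agree on the two sides up to $O(\sqrt\delta\,\mathcal E(I))$. The terms on the right with $j\in J$ sum to at most $\|X_J^\top R_a\|^2$, which is $o(1)$ by (18).

Summing over the windows shows that the steps selecting from $J$ have energy at most $C\sqrt\delta+o(1)$. Let $\delta\to0$. Every repeat selects from $J$, so $k_2$ is clean.

The total energy is bounded, so $O(1/\epsilon)$ applications of these three steps reach $K$. ∎

### A.4 Completion of the proofs

**Proof of Lemma 1 and Theorem 3.** Lemma 11 gives a solution on $[0,T]$. All steps in $(k_0,K]$ have $c_k=o(1)$, so $\operatorname{tr}S(T)=r^2$. Since $h^2\le\operatorname{tr}S$, we get $T\ge\log(\operatorname{tr}\Sigma/r^2)$. As $r$ is arbitrary, Lemma 1 follows from Lemma 7.

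Let $k_0\le k\le K$, and let $a$ be the last anchor not exceeding $k$. By Lemma 11 and (15), each window has energy at most $C\delta+o(1)$. Thus (13) and (18) give $\|X_{\mathcal B}^\top R_k\|\le C\sqrt\delta+o(1)$. With Lemma 10(ii), this yields $\|(D_k)_{\mathcal B}\|=o(1)$ uniformly. Hence also $\gamma\|(D_k)_{\mathcal B}\|_1=o(1)$.

Every other nonzero block of $D_k$ comes from a single regular step $i$, and equals
$$
c_i\prod_{i<l\le k}(1-\lambda_l)\,u_iv_i^\top=\gamma\Big\{h(\gamma^2i)\exp\Big(-\kappa\int_{\gamma^2i}^{\gamma^2k}h\Big)+o(1)\Big\}u_iv_i^\top .
$$
All but negligibly many steps contribute such a block. Summing squares gives $\|D_k\|^2=N(\gamma^2k)+o(1)$. Summing nuclear norms gives $\|\hat B^{(k)}\|_1/L=1-\exp(-\kappa\int_0^{\gamma^2k}h)+o(1)$.

After step $K$, these quantities and $S_k$ change by at most $Cr$, by (11). Their limits also change by at most $Cr$, since $\int_T^\infty h\le Cr$ by Lemma 1. Neither constant depends on $r$. Let $r\downarrow0$. ∎

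**Proof of Corollary 4.** By uniqueness and symmetry, $\Pi=I/d$, $S=\sigma^2x^2I$ and $A=\sigma^2x\alpha I$, where $x$ decreases from $1$ to $0$. The proof of Lemma 7 shows that $0<\alpha\le1$. Put $g=\ell+x-\alpha$. Then $h=\sigma xg/\ell$, and
$$
h^2\,\mathrm d\tau=-2d\sigma^2x\,\mathrm dx,\qquad \kappa h\,\mathrm d\tau=-2\,\mathrm dx/g .
$$
Substitution in (4) and (5) gives (6) and (7).

Let $\ell_1<\ell_2$, so that $g_1(1)<g_2(1)$. At a largest point where $g_1=g_2$, we would have $\alpha_2>\alpha_1>0$, and (6) would give $g_2'<g_1'$. This contradicts $g_2>g_1$ to the right of that point. Hence $g_2>g_1$ throughout, and $\Psi$ is strictly increasing. Continuity follows from continuous dependence on $\ell$ and dominated convergence. The expansion at infinity follows from $g=\ell+O(1)$.

Finally, put $\epsilon=\ell-1$ and $\zeta=(1-\alpha)/(\epsilon+x)\ge0$, so that $g=(\epsilon+x)(1+\zeta)$. In the time $\theta$ given by $\mathrm dx/\mathrm d\theta=-xg$,
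$$
\mathrm d\zeta/\mathrm d\theta=1-3\zeta-\epsilon\zeta(1-\zeta)+2x\zeta^2,\qquad\zeta(0)=0 .
$$
The right side is negative at $\zeta=1/2$, so $\zeta\le1/2$. For $x\le\sqrt\epsilon$ it equals $1-3\zeta+O(\sqrt\epsilon)$. For fixed $y$, the time taken from $x=\sqrt\epsilon$ to $x=y\epsilon$ diverges as $\epsilon\to0$. Hence $\zeta\to1/3$ uniformly on $x\le y\epsilon$.

Substitute $x=y\epsilon$ in (7). With the dominating function $2y(1+y)^{-8/3}$, we obtain
$$
\Psi(\ell)/\epsilon^2\to\int_0^\infty2y(1+y)^{-3}\,dy=1 .\qquad∎
$$

**Proof of Theorem 5.** By (10), the relative decrease at step $k$ is $(1+o(1))c_k^2/\operatorname{tr}S_{k-1}$, and $c_k\ge\gamma(h_{k-1}-o(1))$. Equality holds at regular steps. By Lemma 11, with $r$ small enough, these occur in every fixed interval of rescaled time. Therefore
$$
\limsup\gamma^2\hat k\le\inf\{\tau:\varphi(\tau)<\vartheta\},
$$
and every limit point $\tau\in(0,\infty)$ of $\gamma^2\hat k$ satisfies $\varphi(\tau)\le\vartheta$.

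Suppose $\gamma^2\hat k\to0$ along a subsequence. The stopping rule gives $M_{\hat k}=O(\gamma)$, so (12) gives $D_{\hat k-1}\to0$, and then $D_{\hat k}\to0$. It also follows that $S_{\hat k-1},A_{\hat k-1}\to\Sigma$, whence $\varphi(0)\le\vartheta$.

These facts prove (i). In case (ii), they place every limit point of $\gamma^2\hat k$ between the two infima, which are positive. Theorem 3 and the positivity of $N$ on $(0,\infty]$ finish the proof. ∎

## Appendix B. Further technical details

We use two published results in the following forms.

- **The $\varepsilon$-net theorem** (Blumer et al., 1989). For a class of VC dimension $v$, an i.i.d. sample of size at least $C\varepsilon^{-1}\{v\log(2/\varepsilon)+\log(2/\beta)\}$ meets every member of probability at least $\varepsilon$, with probability at least $1-\beta$.
- **The Gaussian correlation inequality** (Royen, 2014). For a centered Gaussian measure $\mu$ and symmetric convex sets $F$ and $G$, we have $\mu(F\cap G)\ge\mu(F)\mu(G)$.

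We also need a standard inequality from compressed sensing. Suppose a design $\tilde X$ has singular values in $[1/2,2]$ on every support with at most $m_1$ predictors in $J$ and $m_2$ in $J^c$. Then
$$
\|\Theta\|\le2\|\tilde X\Theta\|+5\big(\|\Theta_J\|_1/\sqrt{m_1}+\|\Theta_{J^c}\|_1/\sqrt{m_2}\big). \tag{19}
$$
To see this, sort the blocks in $J$ and in $J^c$ by decreasing norm, and form groups of sizes $m_1$ and $m_2$. Let $\Theta^0$ consist of the two leading groups. The norms of the other groups sum to at most the expression $b$ in parentheses. Hence $\|\Theta\|\le2\|\tilde X\Theta^0\|+b\le2\|\tilde X\Theta\|+5b$.

**Proof of Lemma 6.** It suffices to treat each fixed $\epsilon\in(0,1/2)$ and then let it decrease slowly.

Part (i) is a version of Gluskin's (1989) bound, and we follow the method of Naszódi (2019). For unit $z$ and large $n$, the halfspace $\{x:x^\top z\ge(1-\epsilon)\gamma\}$ has $N(0,I/n)$ measure at least $(n/p)^{1-\epsilon}$. Halfspaces have VC dimension $n+1$, and $(p/n)^\epsilon/\log(p/n)\to\infty$. The $\varepsilon$-net theorem, applied to the first columns of the $X_j$, proves (i).

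Part (ii) follows from the standard concentration bounds for Gaussian singular values and chi-square variables, with a union bound over $J$. Part (iii) follows from (ii) and (19), with $J=\emptyset$ and $m_2$ a small multiple of $\gamma^{-2}$.

For (iv), first fix a subspace $V$ of dimension $o(n)$, independent of the predictors under consideration. For an $n\times(d+1)$ matrix $U$ with columns in $V$ and $\|U\|_{op}\le1$, put
$$
f(U)=\Big\{\sum_j\big(\|U^\top X_j\|-(1+\epsilon)\gamma\big)_+^2\Big\}^{1/2}.
$$
Then
$$
\mathbb Ef(U)^2\le\frac pn\,\mathbb E\Big(\chi_{q(d+1)}-(1+\epsilon)\sqrt{2\log(p/n)}\Big)_+^2\to0 .
$$
Since $f$ is $1$-Lipschitz in $X$, we have $\mathbb P(f(U)>\epsilon)\le e^{-n\epsilon^2/8}$ for large $n$. The set of such $U$ has an $\epsilon$-net of size $e^{o(n)}$, whose convex hull contains $(1-\epsilon)$ times the set. As $f$ is convex in $U$, the event
$$
\sup_Uf((1-\epsilon)U)\le\epsilon
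$$
fails with probability at most $e^{-n\epsilon^2/9}$. This event is symmetric and convex in the predictors.

Now fix a possible value of $(j_1,\dots,j_k)$, and condition on $E$ and $X_{J_k}$. These determine $V_k$, together with the residuals and the values $M_i$ produced by that sequence of choices. On the remaining predictors, the event that RGA makes these choices imposes exactly the constraints
$$
\|X_j^\top R_{i-1}\|_{op}\le M_i\qquad(i\le k),
$$
with strict inequality for $j<j_i$. These constraints are symmetric and convex. By the Gaussian correlation inequality, conditioning on them cannot increase the failure probability above. Averaging, and taking a union bound over $k$, proves (iv). ∎

**Proof of Lemma 7.** We first work on an initial interval where $0<h<2\rho$. Change time by $\mathrm d\theta=h(2\rho-h)\,\mathrm d\tau$. With $\Gamma=(S,A)$, the system becomes
$$
\dot S=-\Pi+F_1(\Gamma),\qquad\dot A=-F_2(\Gamma)\Pi+F_3(\Gamma),
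$$
where the $F_i$ are locally Lipschitz.

Consider two solutions, and put $m(\theta)=\int_0^\theta\|\Gamma-\bar\Gamma\|$. Since $\Pi$ is a subgradient of $\lambda_{\max}$ at $S$, we have $\langle S-\bar S,\Pi-\bar\Pi\rangle\ge0$. Hence $\|S-\bar S\|\le Cm$. The first equation then gives $\|\int_0^\theta(\Pi-\bar\Pi)\|\le Cm$. Since $F_2(\Gamma)$ is Lipschitz in $\theta$, integration by parts in the second equation gives $\|A-\bar A\|\le Cm$. Gronwall's inequality proves uniqueness.

Conjugation by a diagonal sign matrix maps solutions to solutions, so $S$, $A$ and $\Pi$ are diagonal. Write their entries as $S_i,A_i,\pi_i$, and put $\beta_i=h(\pi_i/\rho+\kappa)$. Since $\pi_iS_i=\pi_i\rho^2$,
$$
S_i'=-2\beta_iS_i+2\kappa hA_i+h^2\pi_i,\qquad A_i'=-\beta_iA_i+\kappa h\sigma_i^2 .
$$
Thus $A_i>0$. Also $(\sigma_i^2S_i-A_i^2)'\ge-2\beta_i(\sigma_i^2S_i-A_i^2)$, so $A_i^2\le\sigma_i^2S_i$. This gives $h\ge(1-1/\ell)\rho$.

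The differences $z_i=A_i-S_i$ start at zero and satisfy
$$
z_i'=-\beta_iz_i+\kappa h\pi_i\sum_lz_l+\kappa h(\sigma_i^2-2A_i+S_i).
$$
The off-diagonal coefficients and the last term are nonnegative. Hence $z_i\ge0$ and $h\le\rho$. The condition $0<h<2\rho$ therefore persists on all of $[0,T]$. Taking the trace in (4) gives $(\operatorname{tr}S)'=-h^2$.

It remains to bound $W$. Let $i$ be a coordinate on which $v$ is nonzero, so that $S_i(\tau_0)=\rho(\tau_0)^2$. Let $\phi=\exp(-\int_{\tau_0}^\tau\beta_i)$, and let $\psi$ solve $\psi'=-\beta_i\psi+\kappa h$ with $\psi(\tau_0)=0$. Column $i$ of $W$ is column $i$ of $uv^\top$ multiplied by
$$
\omega_i=\phi\,(\rho-h)(\tau_0)+\psi A_i(\tau_0)/\rho(\tau_0)\ge0 .
$$
We have $A_i=\phi A_i(\tau_0)+\psi\sigma_i^2$. Therefore the function
$$
\Omega=\phi^2S_i(\tau_0)+2\phi\psi A_i(\tau_0)+\psi^2\sigma_i^2
$$
satisfies $\Omega'=-2\beta_i\Omega+2\kappa hA_i$ and $\Omega(\tau_0)=S_i(\tau_0)$. Comparison with the equation for $S_i$ gives $\Omega\le S_i\le\rho^2$.

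Since $A_i(\tau_0)^2\le\sigma_i^2\rho(\tau_0)^2$, we also have $(\omega_i+\phi h(\tau_0))^2\le\Omega$. Hence $0\le\omega_i\le\rho-\phi h(\tau_0)$. Finally, $\operatorname{tr}S(T)\ge r^2$ bounds $T$ from above and $h$ from below, so $\phi(T)h(\tau_0)\ge\eta$ for some $\eta>0$ depending only on $r$, $\ell$ and $\Sigma$. ∎
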